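# The Critical Follower Margin in Prioritized Multi-Robot Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prioritized navigation scheme of Verginis and Dimarogonas, the followers keep a margin between one another so that the leader can pass. We determine how far this margin can be reduced. For robot radii in $[r_m,r_M]$, the critical value is $2r_M$ in the plane and $\sqrt3\,r_M-(2-\sqrt3)r_m$ in space. Above it, the scheme succeeds from almost all initial states for any number $N$ of robots, with a destination spacing independent of $N$. This assumes nonzero gravity, gains that dominate the friction, and a short-range barrier. Below it, there are sphere worlds and initial configurations from which no controller that keeps the margins can deliver the leader. Moreover, with common gains, a short-range barrier and a high velocity gain, the scheme can then deadlock without any obstacles. This happens from an open set of initial states, although all starts and destinations are of order $N^{3/2}$ apart in the plane, or $N^{5/3}$ in space. Under the gravity and gain conditions above, both exponents are optimal.

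## 1 Introduction

Artificial potentials reduce motion planning to the evaluation of a feedback law, provided that they have no spurious minima. Koditschek and Rimon achieved this for one robot among spherical obstacles [2], and their construction was extended to teams in [3], [4]. Hybrid feedback based on hierarchical clustering appears in [5]. For barrier-function controllers, [6] describes deadlocks as force equilibria and shows that symmetric placements of two or three robots lead to them.

Guarantees for teams usually require the starts or the destinations to be separated. For planners that compute whole paths, a few robot radii suffice regardless of the team size [7], [8], and several of the constants are now tight [9]. For feedback, Karagöz, Bozma and Koditschek [4] prove almost global convergence of planar disks under restrictions on the destinations, which they describe as conservative.

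Verginis and Dimarogonas [1] combine a constant separation with decentralized feedback and uncertain 2nd-order dynamics. Their robots take turns as the leader, while the followers keep gaps larger than the greatest robot diameter $2r_M$. The leader therefore interacts with one body at a time. Weakening the multi-robot assumptions is left there as future work.

In this paper we treat the gap between followers as a parameter $b\ge0$. We show that the behavior of the scheme in $\mathbb R^n$ changes abruptly at

$$
b^\star:=\begin{cases}2r_M,&n=2,\\ \sqrt3\,r_M-(2-\sqrt3)\,r_m,&n=3.\end{cases}
$$

- For $b>b^\star$, a constant separation suffices for every team size (Theorem 1).
- For $b<b^\star$, there are initial configurations in which the followers and the obstacles lock the leader in, whatever controller enforces the margins (Theorem 2).
- For $b<b^\star$, removing the obstacles and spreading out the robots does not restore a constant separation. Robots whose starts and destinations are $cN^{2-1/n}$ apart can assemble into a rigid frame that holds the leader forever (Theorem 3).
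- For every $b$, a separation $CN^{2-1/n}$ suffices (Theorem 4).

Thus the margin of [1] is optimal in the plane and can be lowered in space. Theorems 1, 3 and 4 use gains common to all robots, and Theorems 1 and 3 use a short-range barrier. Theorems 1 and 4 assume nonzero gravity and gains that dominate the friction. The assembly in Theorem 3 uses a high velocity gain.

The closest earlier works are [1] and [4]. Neither gives a lower bound on the margin or on the separation. From [4] we take the idea of testing the Hessian on rotations of a cluster of robots. Our frame is stable by a prestress argument in the sense of Connelly and Whiteley [10]; see [11] for stress graphs of hard spheres. Its assembly is analyzed through contact dynamics of the kind used by Maury and Venel [12]. The convergence proof adapts arguments of [13], [14].

Sections 2 and 3 fix the notation and the problem. Section 4 establishes the critical margin. Section 5 extends the lower bound to obstacle-free workspaces, Section 6 gives the matching upper bound, and Section 7 concludes.

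## 2 Notation

The Euclidean norm is $\|\cdot\|$. For a family of vectors $(p_i)$ we write $p_{ij}:=p_i-p_j$. The *gap* between two bodies is their distance as sets. The letters $c,C$ denote positive constants that may change from line to line. We set $\sigma_n:=\sqrt{2n/(n-1)}$, so that
$$b^\star=\sigma_n(r_M+r_m)-2r_m .$$

A *framework* is a family of points $p_i$ with a set of pairs called *contacts*. A *stress* assigns a number $\lambda_{ij}=\lambda_{ji}$ to each contact. It *resolves* the load $(w_i)$ if $w_i=\sum_j\lambda_{ij}p_{ij}$ for all $i$.

The framework is *rigid* if $p_{ij}^\top\xi_{ij}=0$ on all contacts forces $\xi_i=\bar\xi+\Omega p_i$ for some vector $\bar\xi$ and skew-symmetric $\Omega$. By duality, every load with zero resultant and zero moment is then resolved by some stress. Simplices and regular octahedra are rigid [15]. So is the union of two rigid frameworks that share $n$ affinely independent points.

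## 3 Problem Statement

Consider $N$ spherical robots in $\mathbb R^n$, $n\in\{2,3\}$, with radii $r_i\in[r_m,r_M]$, $r_m>0$, and destinations $x_{\mathrm d_i}$. The workspace is a ball of radius $r_{\mathcal W}$ about the origin. It contains finitely many spherical obstacles, possibly none. The dynamics are

$$
\dot x_i=v_i,\qquad m_i\dot v_i+f_i(x_i,v_i)+m_ig=u_i,
$$

where $m_i>0$ and $f_i\in C^1$ are unknown, and $\|f_i(x_i,v_i)\|\le\alpha\|v_i\|$.

The scheme of [1, Section 6] runs in $N$ stages. In stage $L$, robot $L$ is the leader, the robots $i>L$ are followers, and the robots $i<L$ are parked. The stage ends when $\|x_L-x_{\mathrm d_L}\|\le\varepsilon$, and the leader is then frozen in place. During the stage, the following constraints are imposed.

- The leader keeps a positive gap from all robots, the obstacles and the boundary.
- A follower keeps a gap larger than $b$ from the other followers and the parked robots.
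- A follower keeps a gap larger than $b_o$ from the obstacles and the boundary.
- Follower $i$ keeps $\|x_i-x_{\mathrm d_j}\|>r_i+r_j+b+\varepsilon$ for $L\le j<i$.

In [1], $b=b_o>2r_M$. Here we fix $b_o>2r_M$ and $\varepsilon>0$, and let $b\geq0$ vary.

Each constraint $\gamma$ reads $d_\gamma>0$. For the boundary, $d_\gamma=\rho_\gamma^2-\|x_i\|^2$. Otherwise $d_\gamma=\|x_i-q_\gamma\|^2-\rho_\gamma^2$, where $q_\gamma$ is another moving robot or a fixed point, and $\rho_\gamma$ is the prescribed distance. Let $x$ stack the positions of the moving robots, and let $\mathcal F$ be the open set on which all constraints hold.

**Definition 1.** A *barrier of range* $\tau$ is a convex semialgebraic function $\beta:\mathbb R_{>0}\to\mathbb R_{\ge0}$ with locally Lipschitz second derivative, which tends to $\infty$ at $0$ and vanishes on $[\tau,\infty)$. A constraint is *active* if $d_\gamma<\tau$.

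The example in [1] is of this form after rescaling and subtracting a constant. An active constraint is within distance $\sqrt\tau$ of being violated. With common gains, the reference velocities of [1] derive from the single potential

$$
\Phi(x):=k_1\|x-x_{\mathrm d}\|^2+\sum_\gamma\kappa_\gamma\beta(d_\gamma(x)),
$$

where $\kappa_\gamma=2k_2$ for a pair of moving robots and $\kappa_\gamma=k_2$ otherwise. Put $v_{\mathrm d_i}:=-\nabla_{x_i}\Phi$, $e_i:=v_i-v_{\mathrm d_i}$ and $K_i:=k_v+\frac32\hat\alpha_i$. The control and adaptation laws are

$$
u_i=-k_\phi\nabla_{x_i}\Phi+\hat m_i(\dot v_{\mathrm d_i}+g)-K_ie_i,\qquad
\dot{\hat m}_i=-k_me_i^\top(\dot v_{\mathrm d_i}+g),\qquad
\dot{\hat\alpha}_i=k_\alpha\|e_i\|^2,
$$

with positive gains and $\hat\alpha_i(0)\ge0$. We call the scheme *complete* if, from almost every initial state $(x,v,\hat m,\hat\alpha)$ with $x\in\mathcal F$, all stages end in finite time without collision.

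**Assumption 1.** The obstacles have gaps larger than $2r_M$ from each other and from the boundary. When placed at their destinations, the robots have gaps larger than $b+2\varepsilon$ from each other, and larger than $2r_M+\varepsilon$ from the obstacles and the boundary.

**Assumption 2.** It holds that $g\neq0$, $k_\phi>\alpha/2$ and $k_v>3\alpha/2$.

The condition on $k_v$ is additional to those of [1]. Assumption 2 is used only in our positive results.

**Problem 1.** Find the margins $b$ for which Assumptions 1 and 2 imply completeness for all small $\tau$. For smaller margins, find the separation of starts and destinations that restores completeness.

## 4 Main Results

Define $\mu_\gamma:=-\kappa_\gamma\beta'(d_\gamma)/k_1\ge0$. If the boundary constraint of robot $i$ is inactive, then

$$
\nabla_{x_i}\Phi=2k_1\Big(x_i-x_{\mathrm d_i}-\sum_{\gamma\ni i}\mu_\gamma(x_i-q_\gamma)\Big).\tag{1}
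$$

An active boundary constraint adds $2k_1\mu_\gamma x_i$.

Suppose that a displacement $\xi$ moves no robot with an active boundary constraint, and that $\nabla d_\gamma^\top\xi=0$ for all active $\gamma$. Then the terms with $\beta''$ vanish, and

$$
\xi^\top\nabla^2\Phi\,\xi=2k_1\Big(\|\xi\|^2-\sum_\gamma\mu_\gamma\|\xi_\gamma\|^2\Big),\tag{2}
$$

where $\xi_\gamma$ is the relative displacement of the two ends of $\gamma$.

With $\tilde m_i:=\hat m_i-m_i$, the closed loop satisfies

$$
\dot x=e-\nabla\Phi,\qquad m_i\dot e_i=-k_\phi\nabla_{x_i}\Phi-K_ie_i-f_i+\tilde m_i(\dot v_{\mathrm d_i}+g).
$$

Consider $V:=k_\phi\Phi+\sum_i\big(\frac{m_i}2\|e_i\|^2+\frac1{2k_m}\tilde m_i^2\big)$. Since $|e_i^\top f_i|\le\frac{3\alpha}2\|e_i\|^2+\frac\alpha2\|\nabla_{x_i}\Phi\|^2$, we have

$$
\dot V\le-\Big(k_\phi-\frac\alpha2\Big)\|\nabla\Phi\|^2-\sum_i\Big(K_i-\frac{3\alpha}2\Big)\|e_i\|^2.\tag{3}
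$$

Call $x\in\mathcal F$ a *stable point* if $\nabla\Phi(x)=0$ and $\nabla^2\Phi(x)\succeq0$. The next result reduces completeness to geometry.

**Proposition 1.** *Let Assumption 2 hold. Suppose that in every stage $L$, for all positions of the parked robots within $\varepsilon$ of their destinations, every stable point has $x_L=x_{\mathrm d_L}$. Then the scheme is complete.*

**Proof.** We first let a single stage run forever.

*Every solution converges.* By (3), $(x,e,\tilde m)$ stays in a compact set with $x\in\mathcal F$. Also $e\in L^2$, so $\hat\alpha$ converges. Put

$$\omega:=\|(\nabla\Phi,e,\tilde m)\|,\qquad V_\eta:=V-\eta\sum_im_i\tilde m_i\,g^\top e_i .$$

Along the solution, $m_i\dot e_i=\tilde m_ig+O(\|\nabla\Phi\|+\|e\|)$ and $\dot{\tilde m}_i=O(\|e\|)$. As $g\ne0$, a small $\eta>0$ gives $\dot V_\eta\le-c\omega^2$. Hence $\omega\to0$ by Barbalat's lemma, $\Phi$ tends to a limit $\Phi_\infty$, and $U:=V_\eta-k_\phi\Phi_\infty$ decreases to zero.

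We use the Łojasiewicz inequality for $C^1$ semialgebraic functions [16]. It provides $\vartheta\in[\frac12,1)$ such that $|\Phi-\Phi_\infty|^\vartheta\le C\|\nabla\Phi\|$ on our compact set, wherever $|\Phi-\Phi_\infty|$ is small. So eventually $U^\vartheta\le C\omega$, and $-\frac{d}{dt}U^{1-\vartheta}\ge c\omega$ while $U>0$. Thus $\omega\in L^1$, and $x$ converges because $\|\dot x\|\le2\omega$.

*Almost every limit is a stable point.* Consider an equilibrium at which $H:=\nabla^2\Phi$ has a negative eigenvalue. The locally Lipschitz term $\dot v_{\mathrm d}$ vanishes there, and it occurs only multiplied by $\tilde m_i$ or $e_i$, which also vanish. The vector field is therefore a linear map $J$ plus a remainder whose Lipschitz constant tends to zero near the equilibrium.

At $v_i=0$ we have $\partial_xf_i=0$ and $\|\partial_vf_i\|\le\alpha$. Hence the computation above applies to the linearized system, with $\Phi$ replaced by $\frac12\xi^\top H\xi$. There $V_\eta$ is a quadratic form with $|V_\eta|\le C\omega^2$, so $\dot V_\eta\le-c|V_\eta|$. Since $V_\eta$ takes negative values, $J$ has an eigenvalue with positive real part.

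Choose $\chi>0$ below this real part and different from the real parts of all eigenvalues. There is a symmetric $P$, positive on some vector $\zeta$, with $(J-\chi I)^\top P+P(J-\chi I)\succ0$. If two solutions stay in a small closed ball about the equilibrium, their difference $\xi$ satisfies $\frac d{dt}\xi^\top P\xi\ge2\chi\,\xi^\top P\xi$. Boundedness forces $\xi^\top P\xi\le0$. The states whose solutions stay in the ball thus meet each line parallel to $\zeta$ at most once, and they form a null set.

The interiors of countably many such balls cover all these equilibria, and the flow maps are locally bi-Lipschitz. So only a null set converges to them, and the stage ends from almost every state.

*The stages can be chained.* When a stage ends, the constraints of the next stage hold, because the followers kept an extra distance $\varepsilon$ from $x_{\mathrm d_L}$. Suppose that the later stages fail only on a null set, for each position of the parked robots. By Fubini's theorem, the bad terminal states are null in the hypersurface $\|x_L-x_{\mathrm d_L}\|=\varepsilon$, and also in the region it bounds. The trajectories through a null subset of a hypersurface fill a null set. Backward induction on $L$ finishes the proof. ∎

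The analysis in [1] allows the leader one active constraint. The next proof shows that $n-1$ are harmless.

**Theorem 1.** *Let $b>b^\star$ and let Assumptions 1 and 2 hold. Then, for any $N$, the scheme is complete for every barrier of sufficiently small range.*

**Proof.** Two bodies that are both active for the leader have a gap smaller than $2r_M+2\sqrt\tau$. For small $\tau$, an obstacle or the boundary can therefore only be active alone.

Suppose that $n$ robots are active for the leader. Each contains a ball of radius $r_m$ whose center $y_j$ is within $r_M+r_m+\sqrt\tau$ of $x_L$. We have
$$\sum_{j<k}\|y_{jk}\|^2\le n\sum_j\|y_j-x_L\|^2,$$
so two of these centers are within $\sigma_n(r_M+r_m+\sqrt\tau)$ of each other. The corresponding robots have a gap of at most $b^\star+\sigma_n\sqrt\tau$. For small $\tau$ this is less than $b$, which is impossible. Hence at most $n-1$ constraints of the leader are active.

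Let $x$ be a stable point and let $\sqrt\tau<\varepsilon$. If the boundary were active for the leader, then $x_{\mathrm d_L}=(1+\mu_\gamma)x_L$, contrary to Assumption 1. We may thus apply (2) to a displacement of the leader alone, orthogonal to all active $x_L-q_\gamma$. This gives $\sum_{\gamma\ni L}\mu_\gamma\le1$. By (1),

$$
x_{\mathrm d_L}=\Big(1-\sum_{\gamma\ni L}\mu_\gamma\Big)x_L+\sum_{\gamma\ni L}\mu_\gamma q_\gamma
$$

is then a convex combination.

At its destination, the leader would have a gap larger than $\varepsilon$ from every other body. So each active $q_\gamma$ is strictly closer to $x_L$ than to $x_{\mathrm d_L}$. If $x_L\ne x_{\mathrm d_L}$, the points with this property form an open half-space that contains $x_L$ but not $x_{\mathrm d_L}$. This contradicts the convex combination. Hence $x_L=x_{\mathrm d_L}$, and Proposition 1 applies. ∎

**Remark 1.** For identical robots of radius $r$ in space, the required distance between follower centers drops from $4r$ to $2\sqrt3\,r$.

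In both lower bounds, the first leader has radius $r_M$ and all other robots have radius $r_m$. We write $a:=2r_m+b$ for the least distance between two followers, and $\ell:=r_M+r_m$ for that between a follower and the leader. Then

$$
b<b^\star\iff a/\sigma_n<\ell.\tag{4}
$$

Here $a/\sigma_n$ is the circumradius of $n$ points at mutual distance $a$.

**Theorem 2.** *Let $0\le b<b^\star$. There is an instance with $n+2$ robots and $n(n+1)$ obstacles that satisfies Assumption 1 and has the following property. From a nonempty open subset of $\mathcal F$, no continuous path in $\mathcal F$ ends the first stage. The destinations can be taken arbitrarily far apart.*

**Proof.** Let $p_0,\dots,p_n$ be the smallest regular simplex centered at the origin with edge at least $a$ and circumradius at least $\ell$. Its facets have circumradius less than $\ell$. This follows from (4) if the edge equals $a$, and is immediate if the circumradius equals $\ell$.

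Put $\nu_{i,j}:=p_{ij}/\|p_{ij}\|$. For $i\ne j$, place an obstacle of radius $r_m$ at $p_i+(2r_m+b_o+\eta)\nu_{i,j}$, where $\eta>0$ will be small. Distinct vectors $\nu_{i,j}$ are at least $1$ apart, and $p_{ik}^\top\nu_{i,j}\ge0$ for all $k$. Hence every obstacle center is at least $2r_m+b_o+\eta$ from the other centers and from every $p_k$. Put the destinations and the boundary far away. Assumption 1 then holds, and $\mathcal F$ contains the configuration with the leader at the origin and the followers at a slight dilation of $p$.

Write $x_i=p_i+\xi_i$ for the followers and $h:=\max_i\|\xi_i\|$. Fix a small $h_0>0$, independent of $\eta$. While $h\le h_0$, every boundary point of the simplex spanned by the followers is closer than $\ell$ to one of them. The leader therefore stays inside this simplex.

We claim that there are then weights $t_i\ge1/(n+2)$ with sum one such that

$$
\sum_it_i\|x_i\|^2\ge\|p_0\|^2.\tag{5}
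$$

If the edge equals $a$, take equal weights and use $\sum_{i<j}\|x_{ij}\|^2\le(n+1)\sum_i\|x_i\|^2$, which is an equality at $p$. If $\|p_0\|=\ell$, take the barycentric coordinates of the leader $x_L$. Then
$$\ell^2\le\sum_it_i\|x_i-x_L\|^2=\sum_it_i\|x_i\|^2-\|x_L\|^2 .$$
This gives (5). It also gives $\|x_L\|^2=O(h)$, so the weights are nearly equal.

Since $\sum_j\nu_{i,j}$ is a fixed positive multiple of $p_i$, (5) yields $\sum_{i\ne j}t_i\nu_{i,j}^\top\xi_i\ge-Ch^2$. The obstacles impose $\nu_{i,j}^\top\xi_i\le\eta+Ch^2$ on each term. Thus all terms are $O(\eta+h^2)$. For each $i$ the vectors $\nu_{i,j}$ span $\mathbb R^n$, so $h\le C(\eta+h^2)$.

Choosing first $h_0$ and then $\eta$ small excludes $h=h_0$. A path that starts with $h<h_0$ and the leader inside the simplex therefore keeps the leader inside. ∎

## 5 Extension to Obstacle-Free Workspaces

The robots of Theorem 2 are wedged between obstacles from the outset. We now show that the same threshold appears when there are no obstacles and the robots start far apart. Call an instance *$s$-separated* if its $2N$ starts and destinations are at least $s$ from each other and from the boundary.

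**Theorem 3.** *Let $0\le b<b^\star$. There is $c>0$ such that, for every sufficiently large $N$, some obstacle-free $cN^{2-1/n}$-separated instance has the following property.*

*Fix any masses, friction terms and gravity vector, any $k_1,k_2,k_m,k_\alpha>0$, and any $k_\phi>\alpha/2$. For every barrier of sufficiently small range there is $K_0$ such that the first stage never ends if the robots start at rest with $\hat m_i(0)=m_i$ and $K_i(0)\ge K_0$. The same holds for all nearby initial states.*

Since $K_i(0)=k_v+\frac32\hat\alpha_i(0)$ and $\hat\alpha_i(0)$ is part of the initial state, completeness fails for every $k_v$.

The robots will first meet in small groups, whose members push against one another toward distant destinations. Alone, such a group would turn over and disperse. Before this happens, the groups dock into a long rigid frame, and turning the whole frame increases the potential.

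Choose the unit of length so that $a=1$, and let $\rho_{ij}\in\{1,\ell\}$ be the least distance allowed between robots $i$ and $j$. Until the last step of the proof, constants depend only on $r_m,r_M,b,b_o,\varepsilon$.

**Proposition 2.** *Let $0\le b<b^\star$ and let $N$ be large. There is a rigid framework $p$ on the leader and all but at most $23$ followers, with $O(N)$ contacts, such that $\|p_{ij}\|\ge\rho_{ij}$ for all pairs, with equality on contacts. There are also a partition of it into modules and a load $z$ that is constant on each module, such that $\|p_i\|,\|z_i\|\le CN$ and the following hold.*

1. *Each module $A$ is congruent to one of two fixed rigid frameworks. Its contact directions at each robot span $\mathbb R^n$, and no robot lies at its centroid $\bar p_A$. A positive stress on $A$ resolves the load $p_i-\bar p_A$.*
2. *The load $z$ is resolved by a stress of magnitude at most $CN^2$ that is positive on all contacts between modules.*
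3. *If $i,j$ lie in different modules, then $p_{ij}^\top z_{ij}\ge0$ and $\|p_{ij}\|\le C\|z_{ij}\|$. For each $i$, the sum of $\|z_{ij}\|^{-1}$ over such $j$ is at most $C\log N$.*
4. *For every vector $\bar\xi$ and skew-symmetric $\Omega$, $\sum_i\|\bar\xi+\Omega p_i\|^2\ge cN^3\|\Omega\|^2$.*

**Proof.** *Columns.* A column with unit axis $\nu$ consists of layers $S_1,\dots,S_{2M}$ of followers. Layer $S_k$ is orthogonal to $\nu$ and centered at $(k+\frac12)h\nu$.

- For $n=2$, take $h=\sqrt3/2$. Odd layers have offsets $\pm\frac12$ from the axis, and even layers have offsets $0,\pm1$.
- For $n=3$, take $h=\sqrt{2/3}$. The offsets of $S_k$ are $(-1)^k$ times the vertices of a fixed centered equilateral triangle of side $1$.

All distances in a column are at least $1$, and the pairs at distance $1$ are the contacts. A planar column consists of triangles glued along edges. A spatial column consists of regular octahedra glued along faces. Both are rigid. The modules are the sets $S_{2k-1}\cup S_{2k}$, which are trapezoids or octahedra.

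For $n=2$ we use one column. For $n=3$ we use four, whose axes have mutual inner products $-\frac13$. They are attached to alternate faces of a central regular octahedron of edge $1$. This octahedron is one more module, and it serves as $S_{-1}\cup S_0$ for each column. If $p_i$ lies in the column with axis $\nu$ and $p_j$ in another column, both outside the central module, then

$$
p_{ij}^\top\nu\ge\tfrac32h+\tfrac12h-\tfrac1{\sqrt3}>1.\tag{6}
$$

So different columns do not interfere.

*The leader.* Extend one column by the layer $S_{2M+1}$. It has $n$ points and circumradius $1/\sigma_n$. Place the leader on the axis, at height $h':=(\ell^2-\sigma_n^{-2})^{1/2}$ above this layer. By (4), $h'>0$; this is the only use of $b<b^\star$. The leader and $S_{2M+1}$ form a simplex, which is the last module. Every other robot is at least $h+h'>\ell$ lower along the axis.

The resulting framework is rigid and has $5M+3$ or $24M+10$ robots. We take $M$ as large as $N$ allows.

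*Property 1.* On the simplex use the constant stress $1/(n+1)$, and on the octahedron use $1/4$. On the trapezoid use $3/5$ on the short base, $4/5$ on each half of the long base, $2/5$ on the two legs, and $1/5$ on the two inner edges. Substitution shows that these resolve $p_i-\bar p_A$. The other claims are evident from the shapes.

*Property 2.* For $n=2$, let $z_i$ be the centroid of the module of $i$ minus the centroid of the framework. For $n=3$, let $z_i=\bar p_A$ on the central module and on the leader's column. On the other three columns multiply $\bar p_A$ by a factor in $[1,2]$, chosen so that the total loads of the four columns have equal length. In both cases $\sum_iz_i=0$.

Consider the contacts joining two consecutive modules. The total load beyond this joint is a positive multiple of $\nu$, of size $O(N^2)$. Give these contacts the common positive stress whose resultant equals that load. By the mirror symmetries of the column, this stress has zero moment about points of the axis. The load that remains on each module then has zero resultant, zero moment and size $O(N^2)$. Since the module is rigid, an internal stress of size $O(N^2)$ resolves it.

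*Property 3.* Within a column, $z_{ij}$ is axial and points toward the higher module, so $p_{ij}^\top z_{ij}\ge0$. For different columns this follows from (6). If $i\in A$ and $j\in B\ne A$, then both $\|z_{ij}\|$ and $\|p_{ij}\|$ are comparable to $\|\bar p_A-\bar p_B\|\ge c$. Only $O(t)$ modules lie within distance $t\ge1$ of a given one, which gives the logarithmic bound.

*Property 4.* Some column has $\|\Omega\nu\|\ge c\|\Omega\|$. It contains $M\geq cN$ robots equally spaced on a line parallel to $\nu$. These alone contribute $cN^3\|\Omega\|^2$. ∎

**Proof of Theorem 3.**

*Step 1: the destinations.* Add to each stress value of Property 1 a number in $[-\eta,\eta]$, to be chosen in Step 3. Call the resulting stress $\lambda'$, and let $w$ be the load it resolves. Fix $\eta>0$ so small that, for every such choice, $\lambda'\ge c$ on the contacts within modules, and

$$
c_1\le\|w_i\|\le C_1,\qquad \|w_{ij}\|\ge c_1,\qquad p_{ij}^\top w_{ij}>0\tag{7}
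$$

for distinct $i,j$ in the same module. For a small constant $\delta>0$, define

$$
R:=\delta N^2,\qquad x_{\mathrm d_i}:=p_i-Rw_i-\delta^2z_i .
$$

By Property 2, for small $\delta$ the load $p-x_{\mathrm d}$ is resolved by a stress $\lambda^*$ with $0<\lambda^*_{ij}\le C\delta N^2$ on every contact.

Give each of the at most $23$ spare robots a start and a destination at distance $R$ from each other and far from everything else. For these robots put $p_i:=x_{\mathrm d_i}$. Take the boundary far from all these points.

*Step 2: the frame is a trap.* We show that $p$ is a strict local minimum of $Q(x):=\|x-x_{\mathrm d}\|^2$ subject to $d_{ij}(x):=\|x_{ij}\|^2-\rho_{ij}^2\ge0$. With sums over contacts,

$$
Q(p+\xi)-Q(p)=\sum\lambda^*_{ij}\,d_{ij}(p+\xi)+\|\xi\|^2-\sum\lambda_{ij}^*\|\xi_{ij}\|^2 .
$$

Suppose that this is nonpositive along a sequence of feasible $\xi\to0$ with $\xi/\|\xi\|\to\zeta$. Then $d_{ij}(p+\xi)=O(\|\xi\|^2)$ on contacts, so $p_{ij}^\top\zeta_{ij}=0$ there. By rigidity, $\zeta_i=\bar\zeta+\Omega p_i$ on the framework. Dividing the identity by $\|\xi\|^2$ and using Property 4 gives

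$$
1\le\sum\lambda_{ij}^*\|\zeta_{ij}\|^2\le C\delta N^3\|\Omega\|^2\le C\delta .
$$

This is false for a small $\delta$ independent of $N$. We fix such a $\delta$.

*Step 3: the starts.* Let $D:=N^{1/4}$ and $\theta:=c_1/(4C_1)$. For the robots of the framework, put

$$
q_i:=p_i+Dz_i,\qquad x_i^0:=q_i+\theta(q_i-x_{\mathrm d_i}).
$$

Note that $\|q_i\|\le CN^{5/4}$. We choose the perturbations of Step 1 so that, for a small constant $c_2$ and all $i\ne j$:

- (a) $\|x_{\mathrm d_i}-x_{\mathrm d_j}\|\ge c_2RN^{-1/n}$;
- (b) $\|q_{ij}+t(q_{ij}-x_{\mathrm d_i}+x_{\mathrm d_j})\|\ge\rho_{ij}$ for all $t\ge0$.

Within a module, the vector in (b) is $p_{ij}+tRw_{ij}$, and both conditions follow from (7).

For the other pairs, treat the modules one at a time. Draw the perturbations of the current module independently and uniformly. Let $i$ belong to this module and $j$ to an earlier one. The contact directions at $i$ span $\mathbb R^n$, so $x_{\mathrm d_i}$ has density at most $CR^{-n}$, supported in a ball of radius $CR$ about the origin. Hence (a) fails with probability at most $Cc_2^n/N$.

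By Property 3, $\|q_{ij}\|\ge D\|z_{ij}\|$. Failure of (b) confines $q_{ij}-x_{\mathrm d_i}+x_{\mathrm d_j}$ to a cone of half-angle at most $C/\|q_{ij}\|$. This has probability at most $C/(D\|z_{ij}\|)$.

A module has at most six robots, so its total failure probability is at most $Cc_2^n+C(\log N)/D$. This is less than $1$ for small $c_2$ and large $N$. A valid choice therefore exists for every module.

By (a), and since $2-1/n>5/4$,
$$\|x^0_{ij}\|\ge\theta c_2RN^{-1/n}-CN^{5/4}\ge cN^{2-1/n}.$$
Moreover, for large $N$,

$$
\|x_i^0\|,\ \|q_i\|,\ \|p_i\|\le\tfrac13c_1R,\qquad\|x_{\mathrm d_i}\|\ge\tfrac23c_1R.\tag{8}
$$

The instance is thus $cN^{2-1/n}$-separated.

*Step 4: an ideal assembly.* We construct a path $y(t)$ with $y(0)=x^0$ and all $d_{ij}(y)\ge0$ that satisfies

$$
\dot y_i=-2k_1\Big(y_i-x_{\mathrm d_i}-\sum_j\lambda_{ij}(t)\,y_{ij}\Big),\qquad\lambda_{ij}\ge0,\qquad\lambda_{ij}\,d_{ij}(y)=0,\tag{9}
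$$

with piecewise constant $\lambda$. The spare robots move straight toward their destinations. The other robots pass through three phases.

1. With $\lambda=0$, they travel straight from $x^0$ to $q$ and arrive simultaneously. This motion is feasible by (b).
2. With $\lambda=R\lambda'$, the modules translate according to $y_i=p_i+\varsigma z_i$ and $\dot\varsigma=-2k_1(\varsigma+\delta^2)$. The scalar $\varsigma$ falls from $D$ to $0$ in finite time. Equation (9) holds because $y_i-x_{\mathrm d_i}=Rw_i+(\varsigma+\delta^2)z_i$. The motion is feasible because $p_{ij}^\top z_{ij}\ge0$.
3. With $\lambda=\lambda^*$, they rest at $p$.

In particular, $y(t)\to p$.

*Step 5: the closed loop follows the assembly.* By Step 2, there are a closed ball $\mathcal B$ about $p$, of radius at most $1$, and a number $\Delta>0$ such that $Q\ge Q(p)+2\Delta$ on the feasible part of $\partial\mathcal B$. Choose $T$ so that, on $[T-1,T]$, the path $y$ lies in the interior of $\mathcal B$ and $Q(y)<Q(p)+\Delta$.

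Put $K:=\min_iK_i(0)$ and assume $K>3\alpha/2$ and $\tau\le1$. Constants may now depend on all the data except $\beta$ and the $K_i(0)$. No constraint is active at $x^0$, so $V(0)$ is such a constant. By (3),

$$
I:=\int_0^T\|e\|\,dt\le\Big(\frac{T\,V(0)}{K-3\alpha/2}\Big)^{1/2}.
$$

We take $K$ large enough that $I\le1$.

Let $\xi:=x-y$ and $E:=\|\xi\|^2$, and work on the maximal initial part of $[0,T]$ on which $E\le1$. By (8), only constraints between two robots can be active there. Write $\mu:=\sum_{i<j}\mu_{ij}$. From (1),

$$
\frac d{dt}\frac{\|x\|^2}2=-2k_1x^\top(x-x_{\mathrm d})+2k_1\sum_{i<j}\mu_{ij}\|x_{ij}\|^2+x^\top e .
$$

Since $x$ is bounded and $\|x_{ij}\|\ge\rho_{ij}$, integration gives $\int\mu\,dt\le C$.

If $\mu_{ij}>0$, then $d_{ij}(x)<\tau$. If $\lambda_{ij}>0$, then $d_{ij}(y)=0$. In these two cases, respectively,

$$
\begin{aligned}
2x_{ij}^\top\xi_{ij}&=d_{ij}(x)-d_{ij}(y)+\|\xi_{ij}\|^2\le\tau+2E,\\
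-2y_{ij}^\top\xi_{ij}&=d_{ij}(y)-d_{ij}(x)+\|\xi_{ij}\|^2\le2E .
\end{aligned}
$$

Subtracting (9) from $\dot x=e-\nabla\Phi$ therefore gives

$$
\dot E\le C(1+\mu)E+2k_1\tau\mu+2\|e\| .
$$

Grönwall's inequality yields $E\le C(\tau+I)$. For small $\tau$ and $I$, this bound holds on all of $[0,T]$.

By Markov's inequality, some $t^*\in[T-1,T]$ has $\mu(t^*)\le C$ and $\|e(t^*)\|\le3I$. Convexity gives $\beta\le\tau|\beta'|$, so the barrier terms of $\Phi$ sum to at most $k_1\tau\mu(t^*)\le C\tau$ at that time. The bound $V\le V(0)$ confines $(x,e)$ to a compact set that depends on $\beta$ but not on $K$. The adaptation law then gives $\|\tilde m(t^*)\|\le C_\beta I$.

Choosing first $\tau$ small and then $K$ large, we obtain

$$
x(t^*)\in\operatorname{int}\mathcal B,\qquad V(t^*)<k_\phi k_1\big(Q(p)+2\Delta\big).
$$

As $V\ge k_\phi k_1Q$ and $V$ is nonincreasing, $x$ stays in $\mathcal B$ after $t^*$. By (8), the leader remains at least $\frac13c_1R-1>\varepsilon$ from its destination, both before and after $t^*$. These inequalities are strict, so by continuous dependence they persist for nearby initial states. ∎

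**Remark 2.** The high gain is used only to reach the trap from the separated starts. Since $V$ does not involve $k_v$ or $\hat\alpha$, the trap itself is present for every $k_v>3\alpha/2$ and every $\hat\alpha\ge0$.

## 6 Extension to Arbitrary Margins

We finally show that the exponent $2-1/n$ cannot be increased. Let $r_o$ be the largest obstacle radius, or $0$ if there are no obstacles, and put
$$\Lambda:=2r_M+r_o+b+b_o+\varepsilon+\sqrt\tau .$$
Every active constraint acts over a distance of at most $\Lambda$.

**Theorem 4.** *Let $b\ge0$ and let Assumption 2 hold. Suppose that the destinations and the obstacle centers are at least $s$ from each other and from the boundary, where*
$$s>24\,N^{2-1/n}\Lambda^2/r_m .$$
*Then, in every stage, the only stable point has all moving robots at their destinations. In particular, the scheme is complete.*

**Proof.** At a stable point, consider a connected component of the graph of active constraints between moving robots. Let it have $k$ robots, so that its diameter is at most $(k-1)\Lambda$. Since $s>24N\Lambda$, it is active with at most one fixed point, and it cannot be active with both a fixed point and the boundary. All sums below run over this component.

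Suppose that the boundary is active for a robot $j$. Summing the equations $\nabla_{x_i}\Phi=0$ gives $\sum_i(x_{\mathrm d_i}-x_i)=\sum_i\mu_ix_i$ with $\mu_i\ge0$. For $\nu:=x_j/\|x_j\|$ we have
$$\nu^\top x_i\ge r_{\mathcal W}-k\Lambda>r_{\mathcal W}-s\ge\max\{0,\nu^\top x_{\mathrm d_i}\}.$$
So the left side has a negative component along $\nu$ and the right side a nonnegative one. Hence the boundary is inactive.

Let $o$ be the active fixed point if there is one, and the position of any robot of the component otherwise. Then $\|x_i-o\|\le k\Lambda$. For skew-symmetric $\Omega$, the displacement $\xi_i=\Omega(x_i-o)$ of the component is admissible in (2). We sum (2) over the standard basis of skew-symmetric matrices, for which $\sum_\Omega\|\Omega z\|^2=(n-1)\|z\|^2$. With $l_\gamma\ge r_m$ the distance between the two ends of $\gamma$, this gives

$$
\sum_\gamma\mu_\gamma l_\gamma^2\le\sum_i\|x_i-o\|^2\le k^3\Lambda^2 .
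$$

By (1), $\sum_i\|x_i-x_{\mathrm d_i}\|\le2\sum_\gamma\mu_\gamma l_\gamma$. Consequently,

$$
\sum_i\|x_{\mathrm d_i}-o\|\le3k^3\Lambda^2/r_m.\tag{10}
$$

Suppose that $k\ge2$. By comparing volumes, the $j$-th nearest of the $k$ destinations is at least $\frac s2(j^{1/n}-1)$ from $o$. For $j\ge2$ it is also at least $s/2$ away, and hence at least $\frac s4j^{1/n}$. The left side of (10) is thus at least $\frac s8k^{1+1/n}$, which contradicts the bound on $s$.

If $k=1$ and a fixed point is active, the left side of (10) is at least $s-\Lambda$, again a contradiction. So no constraint is active, and (1) gives $x=x_{\mathrm d}$. Proposition 1 applies. ∎

## 7 Conclusion and Future Work

The follower margin of the prioritized scheme has the critical value $b^\star$. With common gains, a short-range barrier and Assumption 2, the worst-case separation needed in an obstacle-free workspace is bounded in $N$ for $b>b^\star$. For $b<b^\star$ it is $\Theta(N^{3/2})$ in the plane and $\Theta(N^{5/3})$ in space.

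We have not treated the borderline $b=b^\star$, the positive results for $g=0$, or the effect of unequal gains on the exponents. The least admissible obstacle margin $b_o$ also remains to be found.
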